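# A Short Proof, and a Correction, of the Convergence Theorem for Coordinate-wise Energy Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Hendrickx and Gerencsér asserts that a trajectory along which no coordinate increases a given energy either converges, or accumulates only at points where the Hessian of the energy has a kernel vector of a special form. As printed, the theorem is false for indefinite Hessians. We prove its conclusion unchanged wherever the Hessian is semidefinite, hence for all convex energies, from one exit-time lemma and Taylor's formula. For arbitrary energies, the same lemma gives a corrected conclusion in a few lines. The correction is optimal: it describes exactly which gradients and Hessians can occur. The proofs are self-contained and need no Lipschitz condition on the Hessian.

## 1 Introduction

Let $V:\mathbb{R}^n\to\mathbb{R}$ be an energy function with gradient $g=\nabla V$. We study trajectories $y:\mathbb{R}^+\to\mathbb{R}^n$ that are absolutely continuous on bounded intervals and satisfy

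$$\dot y_i(t)\,g_i(y(t))\le 0\qquad\text{for almost every } t\ge 0,\quad i=1,\dots,n. \tag{1}$$

No differential equation is imposed on $y$. An *accumulation point* of $y$ is the limit of a convergent sequence $y(t_m)$ with $t_m\to\infty$.

Hendrickx, Gerencsér and Fidan [1] studied (1) for positive semidefinite quadratic energies, in connection with the control of platoons. Hendrickx and Gerencsér then treated convex energies in a preprint, and general energies in its published version [2]. Theorem 1 of [2] assumes that $\nabla^2V$ is locally Lipschitz. It states that, unless $y$ converges, every accumulation point $\bar y$ has the following property, where $H=\nabla^2V(\bar y)$:

**(b)** there is $v\neq0$ such that $v_i\,g_i(\bar y)=0$ and $(Hv)_i=0$ for all $i$.

This statement cannot be proved in that generality, because it has a counterexample.

**Example 1** *Let $V(x)=x_1x_2$ and $y(t)=(\sin t,0)$.*

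Here $g_1(y(t))=0$ and $\dot y_2(t)=0$, so (1) holds. The trajectory is bounded and does not converge. Yet the Hessian $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ is invertible, so (b) fails at every point.

The faulty step is at the end of the proof of [2, Proposition 9], where $Hv=0$ is inferred from $v^THv=0$. This inference is valid for semidefinite $H$, but not in general. We prove (b) whenever $H$ is semidefinite, and show that the right conclusion for arbitrary $H$ is

**(b′)** there is $v\neq0$ such that $v_i\,g_i(\bar y)=0$ and $v_i\,(Hv)_i=0$ for all $i$.

The only earlier argument for non-quadratic energies that we know of is that of Hendrickx and Gerencsér. In [2] it first treats a special class of "locally K-minimal" accumulation points, through four claims about passages of the trajectory between two concentric spheres. It then reaches the other accumulation points through a closedness lemma and a density lemma.

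We instead let time go to infinity at the outset. This produces two nearby accumulation points related by exact identities, after which the trajectory plays no further role. The two points have equal energy, and the linear term of Taylor's formula between them vanishes. For semidefinite $H$, this gives (b) directly at any accumulation point, with no minimality, density or closedness argument. For arbitrary $H$, one extremal choice and one limit give (b′).

Two ideas are taken from the earlier work. Bounding the displacement of a coordinate by the loss of energy comes from [1, Lemma 3] and [2, Claim 3]. Selecting an accumulation point with as few vanishing partial derivatives as possible comes from [1] and was localized in [2]; we need it only for indefinite Hessians. The relations in (b′) are also implicit, at locally K-minimal points, in Claims 2 and 3 of [2]. No result of either paper is assumed below.

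Section 2 states the theorem and two corollaries. Section 3 shows that (b′) cannot be improved, and Section 4 recovers the convergence of the multi-agent system of [2]. The theorem is proved in Section 5, which can be read directly after its statement. Section 6 concludes.

## 2 Main results

**Theorem 1** *Let $V:\mathbb{R}^n\to\mathbb{R}$ be of class $C^2$, and let $y$ be a locally absolutely continuous trajectory satisfying (1). If $y$ does not converge, then*

*(i) property (b) holds at every accumulation point where $\nabla^2V$ is positive or negative semidefinite;*

*(ii) property (b′) holds at every accumulation point.*

In particular, Theorem 1 of [2] holds as stated for every convex $V$. Corollary 2 of [2] is also refuted by Example 1. The next two corollaries replace it, and the first contains Corollary 3 of [2].

**Corollary 2** *Let $V$ be $C^2$ and let $y$ satisfy (1). If all principal minors of $\nabla^2V$ are nonzero at some accumulation point, then $y$ converges. In particular, $y$ converges if $\nabla^2V\succ0$ everywhere and $V$ has a minimizer.*

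**PROOF.** A vector as in (b′), restricted to its support, lies in the kernel of the corresponding principal submatrix of $H$. This proves the first assertion.

For the second, let $x^*$ be the minimizer. By strict convexity, $\mu=\min_{\|x-x^*\|=1}V(x)-V(x^*)$ is positive, and $V(x)\ge V(x^*)+\mu\|x-x^*\|$ whenever $\|x-x^*\|\ge1$. Since (1) makes $V(y(t))$ nonincreasing, $y$ is bounded. It therefore has an accumulation point, and all principal minors are positive there. □

**Corollary 3** *Let $V$ be convex and $C^2$, and let $y$ satisfy (1). Suppose that, for every $x$, no nonzero vector of $\ker\nabla^2V(x)$ has a zero entry. Then $y$ converges or all its accumulation points minimize $V$.*

**PROOF.** If $y$ does not converge, (b) holds at each accumulation point $\bar y$. All entries of $v$ are nonzero, so $g(\bar y)=0$. □

The second alternative appears in [1, Theorem 1] but not in [2, Corollary 2]. It is needed, as $V(x)=(x_1-x_2)^2$ and $y(t)=(\sin t,\sin t)$ show.

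## 3 Tightness

Every gradient and Hessian allowed by (b′) does occur.

**Proposition 4** *Let $a\in\mathbb{R}^n$, let $H$ be a symmetric matrix, and suppose that some $v\ne0$ satisfies $v_ia_i=v_i(Hv)_i=0$ for all $i$. Then there are a quadratic $V$ with $\nabla V(0)=a$ and $\nabla^2V(0)=H$, and a smooth, bounded, nonconvergent trajectory that satisfies (1) and accumulates at $0$.*

**PROOF.** Take $V(x)=a^Tx+\frac12x^THx$ and $y(t)=v\sin t$. Then
$$\dot y_i\,g_i(y)=\big(v_ia_i+v_i(Hv)_i\sin t\big)\cos t=0. \qquad\square$$

Consequently, any condition on the gradient and Hessian at an accumulation point that follows from nonconvergence under the hypotheses of [2] already follows from Theorem 1.

One might hope to restore (b) by imposing the strict form of (1) considered in [2]:

$$\dot y_i(t)\neq0\ \Longrightarrow\ \dot y_i(t)\,g_i(y(t))<0\qquad\text{for almost every } t,\quad i=1,\dots,n. \tag{2}$$

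Powell's cycling example for coordinate descent [3] (see also [4, Section 3.1]) rules this out. We use his path and keep only the bilinear terms of his function.

**Example 2** *Let $V(x)=-(x_1x_2+x_2x_3+x_3x_1)$ and $c_k=(-1)^k(1+2^{-k})$. Start at $y(0)=(c_0,c_1,c_2)$. During $[k,k+1]$, for $k=0,1,\dots$, move the coordinate equal to $c_k$ at constant speed to $c_{k+3}$, leaving the other two fixed.*

The partial derivative in the moving coordinate is $-(c_{k+1}+c_{k+2})=(-1)^k2^{-k-2}$, while the velocity has sign $(-1)^{k+1}$. Thus (2) holds. The trajectory is bounded and does not converge, although the Hessian has eigenvalues $-2,1,1$. For general energies, this also answers negatively the question in [2, Section 6] of whether (2) forces convergence.

## 4 Example of application

Convergence of the multi-agent system in [2, Section 4] is deduced there from Corollary 2 of that paper. We check that it survives the correction.

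Let $G$ be a connected graph on $\{1,\dots,n\}$. For neighbors $i\sim j$, let $f_{ij}$ be a $C^2$ function that has a minimizer and satisfies $f_{ij}''>0$ and $f_{ij}(z)=f_{ji}(-z)$. Up to a factor of 2, the energy of the system is

$$V(x)=\sum_{i\sim j,\ i<j}f_{ij}(x_j-x_i),$$

and its control law is designed to enforce (2).

**Corollary 5** *For this energy, every locally absolutely continuous trajectory satisfying (2) converges.*

**PROOF.** Since $v^T\nabla^2V(x)v=\sum_{i\sim j,\,i<j} f_{ij}''(x_j-x_i)(v_j-v_i)^2$, the energy is convex and the kernel of its Hessian is spanned by $\mathbf 1=(1,\dots,1)^T$. So Corollary 3 applies. Each $f_{ij}$ is bounded below and tends to $+\infty$ at $\pm\infty$. By connectivity, $V$ is then radially unbounded on $\{x:x_1=0\}$. Being invariant under translation along $\mathbf 1$, it has a minimizer.

We now use the monotonicity argument of [1, Theorem 4] and [2, Lemma 4]. For any minimizer $x^*$, the function $M(t)=\max_i(y_i(t)-x_i^*)$ is locally absolutely continuous. For almost every $t$, its derivative equals $\dot y_i(t)$ for an index $i$ attaining the maximum. For this index, $y_j-y_i\le x_j^*-x_i^*$ for all $j$, so

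$$g_i(y)=-\sum_{j\sim i}f_{ij}'(y_j-y_i)\ge g_i(x^*)=0,$$

and (2) gives $\dot y_i\le0$. Hence $M$ is nonincreasing. Symmetrically, $\min_i(y_i-x_i^*)$ is nondecreasing, so $\|y(t)-x^*\|_\infty$ is nonincreasing.

Thus $y$ has an accumulation point $\bar y$. If $y$ did not converge, $\bar y$ would be a minimizer by Corollary 3. Taking $x^*=\bar y$ would then give $y(t)\to\bar y$, a contradiction. □

## 5 Proof of Theorem 1

### 5.1 Proof structure and exit points

Assume that $y$ does not converge, and let $\Omega$ be its set of accumulation points. The trajectory keeps returning near each $p\in\Omega$ and leaving again. Late departures lose almost no energy, so they can hardly move a coordinate $i$ with $g_i(p)\ne0$. The following lemma makes this precise, and each part of the theorem follows from it directly.

**Lemma 6** *Let $p\in\Omega$. For every sufficiently small $r>0$, there is a unit vector $u$ such that $q=p+ru$ belongs to $\Omega$ and*

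$$V(q)=V(p),\qquad u_i\,g_i(p)=0\quad\text{for all } i.$$

**PROOF.** The function $V\circ y$ is locally absolutely continuous. By the chain rule and (1),

$$V(y(s))-V(y(t))=\sum_{i}\int_s^t|g_i(y(\tau))|\,|\dot y_i(\tau)|\,d\tau\qquad(s\le t). \tag{3}$$

So $V(y(t))$ is nonincreasing. By continuity of $V$, it tends to $V(p)$, and $V$ takes this same value on all of $\Omega$.

Take $0<r<\limsup_{t\to\infty}\|y(t)-p\|$, small enough that $|g_i(x)|\ge\frac12|g_i(p)|$ for all $i$ whenever $\|x-p\|\le r$. Choose $s_m\to\infty$ with $y(s_m)\to p$ and $\|y(s_m)-p\|<r$. Let $t_m$ be the first time after $s_m$ at which $\|y(t_m)-p\|=r$. Along a subsequence, $y(t_m)$ converges to a point $q=p+ru\in\Omega$ with $\|u\|=1$. Since $\|y-p\|\le r$ on $[s_m,t_m]$, equation (3) gives

$$\tfrac12|g_i(p)|\,|y_i(t_m)-y_i(s_m)|\le V(y(s_m))-V(y(t_m))\longrightarrow0 .$$

The left side tends to $\frac r2|u_i\,g_i(p)|$, which is therefore zero. □

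For the rest of the proof, fix $\bar y\in\Omega$ and write $H=\nabla^2V(\bar y)$.

### 5.2 Semidefinite Hessians

**PROOF of (i).** Apply Lemma 6 with $p=\bar y$. Since $u^Tg(\bar y)=0$, Taylor's formula reads

$$0=V(\bar y+ru)-V(\bar y)=\tfrac12r^2\,u^THu+o(r^2).$$

Let $r\to0$ along a sequence for which $u$ converges to a unit vector $v$. Then $v_i\,g_i(\bar y)=0$ for all $i$, and $v^THv=0$. As $H$ is semidefinite, $Hv=0$. □

### 5.3 Arbitrary Hessians

**PROOF of (ii).** Let $U$ be the open ball of radius $\varepsilon$ about $\bar y$. Choose $p\in\Omega\cap U$ for which $g(p)$ has as many nonzero entries as possible. Apply Lemma 6 at $p$, with $r$ so small that $q=p+ru$ lies in $U$ and every nonzero entry of $g(p)$ remains nonzero in $g(q)$. By the choice of $p$, the vector $g(q)$ has no other nonzero entries. Hence

$$u_i\,g_i(p)=u_i\,g_i(q)=0\qquad\text{for all } i. \tag{4}$$

Subtracting and dividing by $r$ gives

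$$u_i\int_0^1\big(\nabla^2V(p+\theta ru)\,u\big)_i\,d\theta=0\qquad\text{for all } i. \tag{5}$$

Let $\varepsilon\to0$ along a sequence for which $u$ converges to a unit vector $v$. The segment $[p,q]\subset U$ shrinks to $\bar y$. By continuity of $g$ and $\nabla^2V$, equations (4) and (5) yield $v_i\,g_i(\bar y)=0$ and $v_i(Hv)_i=0$ for all $i$. □

Summing the last identities gives $v^THv=0$, so (ii) also implies (i). Lemma 6 and this subsection thus prove the whole theorem on their own; Section 5.2 is a shortcut for the semidefinite case.

## 6 Conclusions and open directions

The theorem of Hendrickx and Gerencsér rests on a single fact about exit points from small balls. Its printed conclusion holds at semidefinite Hessians. In general, $(Hv)_i=0$ must be replaced by $v_i(Hv)_i=0$. This change preserves convergence for strongly convex energies and for the multi-agent system of [2].

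By Proposition 4, a finer criterion must use more than the gradient and Hessian at one point. Lemma 6 requires only that $V$ be $C^1$, so it may serve as a starting point for criteria involving higher derivatives, or for energies that have no Hessian.
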